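# The moment problem for Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Dirichlet process on the line has moments of all orders if its parameter measure has a finite logarithmic moment, and has none otherwise. We show that in the first case the moments a.s. determine the process. For random measures whose weights decay at a stretched exponential or slower rate, this fails for some base measure. Under the same logarithmic condition we find the exact exponential rate at which the Chebyshev–Markov–Stieltjes bounds close, at each point outside a set of capacity zero. The rate solves an integral equation, unless the parameter is carried by a set of capacity zero, when it is infinite. We also treat absolutely continuous parameters in higher dimensions, and apply the result for compactly supported parameters to normal mixtures.

## 1. *Introduction*

Ferguson's Dirichlet process [9] is a random probability measure $P$ on a complete separable metric space, with law specified by a finite measure $\alpha$. The large literature on its linear functionals is surveyed by Lijoi and Prünster [13]. Their existence was settled by Feigin and Tweedie [8], after work of Doss and Sellke [6] on tails: $\int|g|\,dP$ is a.s. finite if $\int\log(1+|g|)\,d\alpha<\infty$, and a.s. infinite otherwise. The image of $P$ under $g$ is again a Dirichlet process, so nothing is lost by working on $\mathbb R$. The criterion does not distinguish a function from its powers. Thus $P$ has moments of every order as soon as

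$$\int\log(1+|x|)\,\alpha(dx)<\infty. \tag{1}$$

Here we ask how much these moments say about $P$. We show first that under (1) they a.s. determine it (Theorem 1). This is not an effect of light tails, for Carleman's condition can fail and $\alpha$ need have no moments at all. It comes from the geometric decay of the weights, and the Dirichlet process is a boundary case. If the $j$th weight of a random measure with i.i.d. atoms is about $\exp(-j^\beta)$, then existence of the moments implies determinacy for every base measure exactly when $\beta\geqslant1$ (Theorems 1 and 2).

We then ask how much is said by finitely many moments. Let $p_0,p_1,\ldots$ be the orthonormal polynomials of $P$, and put $K_n(z)=\sum_{k<n}|p_k(z)|^2$. The moments of order at most $2n-2$ give a best upper bound for $P(-\infty,x]$ and a best lower bound for $P(-\infty,x)$. It is classical that these differ by exactly $1/K_n(x)$ (see [1], chapter 2). Set

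$$V(z)=\int\log^+\frac1{|z-\xi|}\,\alpha(d\xi),\qquad S=\{V=\infty\},\qquad \alpha_0=\alpha|_{\mathbb R\setminus S}. \tag{2}$$

The set $S\subset\mathbb R$ has logarithmic capacity zero, so $\alpha_0=\alpha$ if $\alpha$ has a density. It is empty if the density is bounded. Our main result, Theorem 3, states that if (1) holds and $\alpha_0\neq0$, then

$$K_n(z)=\exp\{nU(z)+o(n)\}\quad\text{a.s., for each }z\notin S.$$

The function $U$ is non-random and strictly positive off $S$. It is the only function of the form

$$U(z)=c+\int\log\frac{|z-\xi|^2}{1+\xi^2}\,\nu(d\xi) \tag{3}$$

for which

$$U\geqslant0,\qquad \nu(\mathbb R)=1,\qquad \nu(dx)=U(x)\,\alpha_0(dx). \tag{4}$$

Informally, $2n$ moments locate $n$ atoms, and those located near $x$ are the ones heavier than $e^{-nU(x)}$.

In dimension $d\geqslant2$, for absolutely continuous $\alpha$ satisfying (1), the exponent has order $n^d$ and depends only on the total mass of $\alpha$ (Theorem 4). In the last section $\alpha$ has compact support in $\mathbb R$, $\alpha_0\ne0$, and $P$ is the mixing distribution of a normal sample of size $m$. We show that the shortest uniformly valid confidence intervals for $P(-\infty,x]$ have length $m^{-(U(x)+o(1))/(2\log\log m)}$, and that the posterior contracts at least this fast (Theorem 5).

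We know of no earlier treatment of determinacy under (1). The closest work is that of Nakano, Trinh and Trinh [14]. For special parameters arising from the classical beta ensembles, they identify $P$ as the spectral measure of an explicit random Jacobi matrix. A relation of the form (4) describes the density of states in Gibbs ensembles of the Toda chain; see Spohn [21] and Guionnet and Memin [11]. Our Lemma 4 adapts ideas from the potential theory of discrete orthogonal polynomials, due to Rakhmanov [18], Dragnev and Saff [7] and Beckermann [2]. There the exponential size of a weight is a function of the position of its node. For $P$, every interval charged by $\alpha_0$ contains weights of all sizes.

The proofs use the series obtained by iterating the recursion of [8], which is Sethuraman's representation [19]. Let $M$ be the total mass of $\alpha$ and $Q=\alpha/M$. Then

$$P=\sum_{j\geqslant1}w_j\delta_{X_j},\qquad w_j=(1-Y_j)Y_1\cdots Y_{j-1}, \tag{5}$$

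where the $X_j$ have law $Q$, the $Y_j$ have law $\mathrm{Beta}(M,1)$, and all are independent. With $T_j=-\log(Y_1\cdots Y_j)$, the points $(X_j,T_j)$ form a Poisson process of intensity $\alpha(dx)\,dt$ on $t>0$. The strong law of large numbers gives

$$\log(1/w_j)\sim T_j\sim j/M\quad\text{a.s.} \tag{6}$$

It also gives, whenever $h\geqslant0$ and $\int(1+|f|)h\,d\alpha<\infty$,

$$\frac1n\sum_j f(X_j)\,1\{T_j\leqslant nh(X_j)\}\to\int fh\,d\alpha\quad\text{a.s.} \tag{7}$$

Throughout we write $\ell(x)=\log(2+|x|^2)$.

## 2. *Determination by moments*

A measure with finite moments is called determinate if no other measure has the same moments. We first collect some classical facts.

LEMMA 1. *Let $\mu$ be a probability measure on $\mathbb R$ with infinite support and finite moments, and form $K_n$ from $\mu$.*

(a) *$K_n(z)$ is the maximum of $|q(z)|^2/\int|q|^2d\mu$ over non-zero polynomials of degree less than $n$. Moreover $K_n\geqslant1$, and*

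$$\mu\{x\}K_n(x)\leqslant1,\qquad\int K_n\,d\mu=n. \tag{8}$$

(b) *If $\mu$ is not determinate, then $\sup_nK_n$ is bounded on compact subsets of $\mathbb C$.*

(c) *For real $x$ there are polynomials $\psi^\pm$ of degree at most $2n-2$ such that $\psi^-\leqslant1_{(-\infty,x)}\leqslant1_{(-\infty,x]}\leqslant\psi^+$ on $\mathbb R$ and $\int(\psi^+-\psi^-)\,d\mu=1/K_n(x)$.*

(d) *$K_n(x+iy)$ is non-decreasing in $|y|$, and*

$$K_n(z)\leqslant K_n(i)(1+|z|^2)^n. \tag{9}$$

*Proof.* For (a)–(c) see the first two chapters of Akhiezer [1] and of Freud [10]. For real $\xi$,

$$\frac{(\operatorname{Im}z)^2}{1+|z|^2}\leqslant\frac{|z-\xi|^2}{1+\xi^2}\leqslant1+|z|^2, \tag{10}$$

because the quadratic form $|z\eta-\xi|^2$ in $(\xi,\eta)$ has trace $1+|z|^2$ and determinant $(\operatorname{Im}z)^2$. The zeros of each $p_k$ are real, so (d) follows on factorizing $p_k$. ∎

In this section we allow any random measure $P=\sum w_j\delta_{X_j}$ in which the $X_j$ are i.i.d. with law $Q$ on $\mathbb R$. The weights are positive, sum to one, and are independent of the $X_j$. We assume that, for some constants $0<\phi_1\leqslant\phi_2\leqslant\cdots$ tending to infinity,

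$$0<\liminf_j\frac{\log(1/w_j)}{\phi_j}\leqslant\limsup_j\frac{\log(1/w_j)}{\phi_j}<\infty\quad\text{a.s.} \tag{11}$$

Write $N(t)=\#\{j:\phi_j\leqslant t\}$.

THEOREM 1. *Suppose that (11) holds with $\phi_j/j$ non-decreasing. Then either a.s. $\int|x|^r\,dP=\infty$ for all $r>0$, or a.s. $P$ has finite moments of all orders and is determinate. In particular, a Dirichlet process satisfying (1) is a.s. determinate.*

*Proof.* If $s\geqslant1$ and $j\geqslant s(N(t)+1)$, then $\phi_j\geqslant s\phi_{N(t)+1}>st$. Hence

$$N(st)\leqslant s(N(t)+1)\qquad(s\geqslant1,\ t\geqslant0). \tag{12}$$

Suppose that some $\int|x|^rdP$ is finite with positive probability. On that event $w_j|X_j|^r\to0$, so $\ell(X_j)=O(\phi_j)$. The second Borel–Cantelli lemma shows that

$$\mathbb EN(\ell(X_1)/C)=\sum_j\mathbb P(\ell(X_j)\geqslant C\phi_j)<\infty$$

for some constant $C$. By (12) this holds for every $C>0$, so $\ell(X_j)=o(\phi_j)$ a.s. Since $\phi_j\geqslant j\phi_1$, all moments are a.s. finite, and so is $\sum w_j^{1/2}$.

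For an integer $C\geqslant1$, let $A_C$ be the event that $P$ is not determinate and $\log(1/w_j)\geqslant2\phi_j/C$ for all $j$. It suffices to show that $\mathbb P(A_C)=0$. Fix $R\geqslant1$. On $A_C$ the support of $P$ is infinite, and

$$B=\sup_n\sup_{|z|\leqslant R}K_n(z)<\infty.$$

We split the identity $n=\sum_jw_jK_n(X_j)$ into three parts. The terms with $|X_j|\leqslant R$ total at most $B$. If $\phi_j>Cn\ell(X_j)$, then (9) gives $K_n(X_j)\leqslant Bw_j^{-1/2}$, so such terms total at most $B\sum w_j^{1/2}$. Each remaining term is at most 1 by (8), and their number is

$$Z_n=\#\{j:|X_j|>R,\ \phi_j\leqslant Cn\ell(X_j)\}.$$

Thus $\liminf Z_n/n\geqslant1$ on $A_C$. By Fatou's lemma and (12),

$$\mathbb P(A_C)\leqslant\liminf_n\mathbb EZ_n/n\leqslant C\,\mathbb E\big[N(\ell(X_1))+1;\ |X_1|>R\big].$$

The right side tends to zero as $R\to\infty$. For the Dirichlet process take $\phi_j=j$, and use (6) and the criterion of [8]. ∎

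For example, let $P$ be a Dirichlet process with $Q(x,\infty)=x^{-1/4}$ for $x\geqslant1$. Eventually $\max_{j\leqslant n}X_j\geqslant n^3$, so the $n$th moment of $P$ exceeds $e^{-2n/M}n^{3n}$. Carleman's condition fails, yet $P$ is determinate.

We next show that the conclusion is lost when the weights decay more slowly.

THEOREM 2. *Suppose that (11) holds and that, for some $\beta\in(0,1)$, we have $\phi_j\leqslant j^\beta$ for infinitely many $j$. Then there is a law $Q$ on $(0,\infty)$, depending only on $\{\phi_j\}$, for which a.s. $P$ has finite moments of all orders and is not determinate.*

*Proof.* Choose $a\in(1,1/\beta)$, and $\epsilon>0$ with $a(1-2\epsilon)-\epsilon>1$. The function $N(t)$ is not $O(t^a)$. Hence, for each $s\geqslant1$, there are arbitrarily large $t$ with $N(st)\geqslant s^aN(t)$.

We choose $L_1\geqslant\max(1,\phi_1)$ and $L_{k+1}\geqslant2L_k$ in one of two ways, writing $N_k=N(k^{1-\epsilon}L_k)$.

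(A) If $\limsup t^{-1}\log N(t)>b>0$, we arrange that $N_k\geqslant\exp(bk^{1-\epsilon}L_k)$.

(B) If $\log N(t)=o(t)$, we arrange that $N_k\geqslant k^{a(1-2\epsilon)}N(k^\epsilon L_k)$.

In both cases $\sum k^\epsilon/N_k<\infty$. Put $x_k=e^{L_k}$ and $Q\{x_k\}=c_1k^\epsilon/N_k$, where $c_1$ is the normalizing constant.

In case (A) all moments of $Q$ are finite, and they are the expected moments of $P$. In case (B) we have $\sum_kQ\{x_k\}N(k^\epsilon L_k)<\infty$. So a.s. only finitely many pairs $(j,k)$ have $X_j=x_k$ and $\phi_j\leqslant k^\epsilon L_k$, and therefore $\log X_j=o(\phi_j)$. Also $\log j=o(\phi_j)$ in this case. Thus in both cases all moments of $P$ are a.s. finite.

The probability that none of $X_1,\ldots,X_{N_k}$ equals $x_k$ is at most $\exp(-c_1k^\epsilon)$. Hence a.s. there is a $C$ such that

$$P\{x_k\}\geqslant\exp(-Ck^{1-\epsilon}L_k)\quad\text{for all large }k, \tag{13}$$

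and a.s. $P\{x_k\}>0$ for every $k$.

Following Stieltjes' classical method, we now perturb $P$ by a signed measure with zero moments. Let $f_m(z)=\prod_{k\leqslant m}(1-z/x_k)$ and $f=\lim f_m$. Lagrange's formula gives $\sum_{k\leqslant m}x_k^p/f_m'(x_k)=0$ for $0\leqslant p\leqslant m-2$. With $c_2=\prod_{r\geqslant1}(1-e^{-r})^2$, we have for $k\leqslant m$

$$|f_m'(x_k)|\geqslant\frac{c_2}{x_k}\prod_{j<k}\frac{x_k}{x_j}\geqslant c_2e^{(k-3)L_k}.$$

By dominated convergence, every moment of $\sigma=\sum_k\delta_{x_k}/f'(x_k)$ vanishes. By (13), $P+\eta\sigma$ is a probability measure for small $\eta>0$. ∎

Theorem 2 covers the Pitman–Yor processes with positive discount parameter, whose ranked weights decay like a power of $j$ (see [17]).

## 3. *The rate of determination*

From now on $P$ is a Dirichlet process satisfying (1). In this section $\alpha$ has infinite support in $\mathbb R$, and hence a.s. so has $P$. Put

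$$U_n=\frac1n\log K_n,\qquad\nu_n=\frac1n\sum_{p_{n-1}(\xi)=0}\delta_\xi,\qquad\theta_n(dx)=\frac1nK_n(x)P(dx).$$

Let $\alpha_k$ be the restriction of $\alpha$ to $\{V\leqslant k\}$, and let $J_{n,k}=\{j:V(X_j)\leqslant k,\ T_j\leqslant kn\}$. For $0<\delta\leqslant1$, the strong law for $U$-statistics with integrable kernel [12] gives, a.s.,

$$\frac1{n^2}\sum_{\substack{j,j'\in J_{n,k}\\ j\ne j'}}\log^+\frac\delta{|X_j-X_{j'}|}\to k^2\iint\log^+\frac\delta{|x-\xi|}\,\alpha_k(dx)\alpha_k(d\xi). \tag{14}$$

The double integral is at most $kM$, and it tends to zero with $\delta$.

Call a non-negative step function rational if it has bounded support and finitely many steps, with rational values and break points. We fix a realization for which (6) holds, (14) holds for all integers $k\geqslant1$ and rational $\delta$, and (7) holds with $f=1$ for the following countable family of functions $h$: the rational step functions, their products with $1\{V\leqslant k\}$, and the positive rational multiples of $\ell(x)1\{|x|>k\}$.

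In Lemmas 2–4, $n$ runs through any subsequence along which $U_n(i)\to c\in[0,\infty]$ and $\nu_n\to\nu$ vaguely. We define $U$ by (3), with $U\equiv\infty$ if $c=\infty$. Our aim is to prove (4).

LEMMA 2. *We have $\theta_n\to\nu$ vaguely. If $c<\infty$, then $U_n\to U$ locally uniformly off $\mathbb R$, and $U\geqslant0$ on $\mathbb C$. For real $x$,*

$$U_n(x)\geqslant U_n(i)+\int\log\frac{(x-\xi)^2}{1+\xi^2}\,\nu_n(d\xi)-\frac{\log(1+x^2)}n. \tag{15}$$

*Proof.* As $\xi$ runs over the zeros of $p_{n-1}$, the polynomials $p_{n-1}(z)/(z-\xi)$ form, together with $p_{n-1}$, an orthogonal basis for degrees less than $n$. Hence

$$K_n(z)=|p_{n-1}(z)|^2\Big(1+\sum_\xi c_\xi|z-\xi|^{-2}\Big)$$

with $c_\xi>0$. By (10), the ratio of $K_n(z)$ to $K_n(i)|p_{n-1}(z)/p_{n-1}(i)|^2$ lies between $(1+|z|^2)^{-1}$ and $(1+|z|^2)/(\operatorname{Im}z)^2$. This gives (15). It also gives the convergence off $\mathbb R$, where the kernel in (3) is continuous in $\xi$ and vanishes at infinity, locally uniformly in $z$. Since $U_n\geqslant0$ and $U(x+i\eta)\downarrow U(x)$ as $\eta\downarrow0$, we have $U\geqslant0$.

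The first assertion is a version of a theorem of Simon [20]. Let $A$ be multiplication by $x$ in $L^2(P)$, let $\Pi$ project onto the polynomials of degree less than $n$, and let $A_n=\Pi A\Pi$ on that space. The eigenvalues of $A_n$ are the zeros of $p_n$, and $A-A_n$ has rank one on that space. So $\Pi(A-z)^{-1}\Pi-(A_n-z)^{-1}$ has rank at most one and norm at most $2/|\operatorname{Im}z|$. Taking its trace,

$$\Big|\int\frac{\theta_n(dx)}{x-z}-\frac1n\sum_{p_n(\xi)=0}\frac1{\xi-z}\Big|\leqslant\frac2{n|\operatorname{Im}z|}.$$

The zeros of $p_n$ and $p_{n-1}$ interlace, so $\theta_n\to\nu$ vaguely. ∎

As in Craig and Simon [5], non-negativity forces some regularity on $\nu$. If (3) holds with $c<\infty$, $\nu(\mathbb R)\leqslant1$ and $U\geqslant0$, then the inequality $\max(1,|x-\xi|^2)\leqslant(1+x^2)(1+\xi^2)$ gives

$$2\int\log^+\frac1{|x-\xi|}\,\nu(d\xi)\leqslant c+\log(1+x^2)\qquad(x\in\mathbb R). \tag{16}$$

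LEMMA 3. *If $c<\infty$, then $\nu(\mathbb R)=1$ and $\nu\leqslant U\alpha_0$.*

*Proof.* Suppose that $K_n\leqslant e^{nh}$ on a set $B$. For rational $s>1$, (8) gives

$$n\theta_n(B)\leqslant\#\{j:X_j\in B,\ T_j\leqslant snh(X_j)\}+\sum_jw_je^{T_j/s}, \tag{17}$$

and the last sum is finite by (6).

By (9) we may take $B=\{|x|>k\}$ and $h=C\ell$, for an integer $C$ not depending on $k$. Then (7) gives $\limsup\theta_n(B)\leqslant C\int_B\ell\,d\alpha$. By (1) the probability measures $\theta_n$ are tight, and so $\nu(\mathbb R)=1$.

Next fix $\eta>0$, and let $B$ be a bounded open interval with rational endpoints. By Lemma 1(d) and Lemma 2 we may, for large $n$, take $h$ to be any rational constant exceeding $\sup_BU(\cdot+i\eta)$. Therefore

$$\nu(B)\leqslant\alpha(B)\sup_{x\in B}U(x+i\eta).$$

This extends to all bounded open intervals by monotone limits. Subdividing at points which are not atoms of $\nu$, and using continuity, we get $\nu\leqslant U(\cdot+i\eta)\alpha$. Letting $\eta\downarrow0$ gives $\nu\leqslant U\alpha$.

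Finally, integrating (16) against $\alpha$ shows that $\int V\,d\nu<\infty$. Hence $\nu(S)=0$. ∎

The reverse inequality says that heavy atoms must be matched by zeros.

LEMMA 4. *We have $\nu\geqslant U\alpha_0$. In particular $c<\infty$ if $\alpha_0\neq0$.*

*Proof.* Fix $k$ and $\epsilon>0$, and choose a rational $\delta\leqslant1$ making the limit in (14) less than $\epsilon^2$. Call $j\in J_{n,k}$ good if

$$\sum_{j'\in J_{n,k}\setminus\{j\}}\log^+\frac\delta{|X_j-X_{j'}|}\leqslant\epsilon n,$$

and bad otherwise. Good indices have distinct locations, and for large $n$ at most $\epsilon n$ indices are bad. Along a further subsequence, $n^{-1}\sum_{j\text{ bad}}\delta_{X_j}$ has a vague limit $\rho$, of mass at most $\epsilon$.

Let $I$ be an open interval of length at most $\delta$ whose endpoints are not atoms of $\nu$. Let $r(x)=\prod\big((x-\xi)/\delta\big)$, the product being over the zeros of $p_{n-1}$ in $I$. Its degree is $d_n=n\nu(I)+o(n)$. We write (15) as

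$$U_n(x)\geqslant W_n(x)+\frac2n\log|r(x)|-\frac{\log(1+x^2)}n, \tag{18}$$

where

$$W_n(x)=U_n(i)+\int_I\log\frac{\delta^2}{1+\xi^2}\,\nu_n(d\xi)+\int_{I^c}\log\frac{(x-\xi)^2}{1+\xi^2}\,\nu_n(d\xi).$$

On compact subsets of $I$, $\min(W_n,k)$ converges uniformly to a continuous function $W$. Since $|x-\xi|\leqslant\delta$ for $x,\xi\in I$, we have $W\geqslant\min(U,k)$. We claim that

$$\int_I(W-3\epsilon)^+d\alpha_k\leqslant\nu(I)+\rho(I). \tag{19}$$

If not, there is a rational step function $h\leqslant(W-3\epsilon)^+$, with compact support in $I$, such that $\int h\,d\alpha_k>\nu(I)+\rho(I)$. By (7), for large $n$ there is then a set $J$ of $d_n+1$ good indices satisfying $T_j\leqslant nh(X_j)$. Comparing leading coefficients in Lagrange's formula for $r$ gives

$$1=\sum_{j\in J}r(X_j)\prod_{j'\in J\setminus\{j\}}\frac\delta{X_j-X_{j'}}.$$

Each product is at most $e^{\epsilon n}$ in modulus. So some $j\in J$ has $|r(X_j)|\geqslant e^{-\epsilon n}/(d_n+1)$, and (18) yields

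$$U_n(X_j)\geqslant W(X_j)-2\epsilon-o(1)\geqslant T_j/n+\epsilon-o(1).$$

But (8) and (6) give $U_n(X_j)\leqslant n^{-1}\log(1/w_j)=T_j/n+o(1)$, uniformly for $T_j\leqslant kn$. This contradiction proves (19).

Every open set is, up to a set null for all three measures, a countable disjoint union of such intervals $I$. By regularity,

$$(\min(U,k)-3\epsilon)^+\alpha_k\leqslant\nu+\rho.$$

Thus $\int_B\min(U,k)\,d\alpha_k\leqslant\nu(B)+(1+3M)\epsilon$ for every Borel set $B$. Let $\epsilon\to0$ and then $k\to\infty$. ∎

LEMMA 5. *Equations (3) and (4) have at most one solution with $c$ finite. Any solution is strictly positive off $S$.*

*Proof.* Let $U$ and $\tilde U$ be solutions, and put $W=U-\tilde U$. Then $\Delta W=4\pi W\alpha_0$ in the plane. By (16) this measure does not charge sets of capacity zero. As a difference of subharmonic functions, $W$ is quasi-continuous. Under these conditions Kato's inequality, in the form due to Brezis and Ponce [3], states that $\Delta W^+\geqslant1_{\{W\geqslant0\}}\Delta W$. The right side is non-negative, so $W^+$ agrees a.e. with a subharmonic function.

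On $|z|=r$ we have $U\leqslant c+\log(1+r^2)$, while the mean of $U$ over this circle is

$$c+\int\log\frac{\max(r^2,\xi^2)}{1+\xi^2}\,\nu(d\xi)=(2+o(1))\log r.$$

Hence the mean of $|U-2\log r|$ is $o(\log r)$, and so is that of $W^+$. The circular means of a subharmonic function are convex and non-decreasing in $\log r$, so these means are constant. Thus $W^+$ is harmonic, and being non-negative it is constant. The same applies to $W^-$. It follows that the two measures $\nu$ agree and that $W$ is constant. Since $W\alpha_0=0$ and (4) forces $\alpha_0\neq0$, we get $W=0$.

Off $\mathbb R$ we have $U>0$, because $U(x+iy)$ increases strictly with $|y|$. Let $x\in\mathbb R\setminus S$, and let $m(r)>0$ be the mean of $U$ over $|z-x|=r$. For $|\xi-x|<r$ put $u=\log(r/|\xi-x|)$. The Poisson kernel bound for a non-negative subharmonic function gives $U(\xi)\leqslant m(r)\coth(u/2)$. Since $u\coth(u/2)\leqslant2+u$, Jensen's formula and (4) give

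$$m(r)-U(x)=2\int_{|\xi-x|<r}u\,d\nu\leqslant2m(r)\int_{|\xi-x|<r}(2+u)\,d\alpha.$$

As $V(x)<\infty$, the last integral tends to zero with $r$. Hence $U(x)\geqslant m(r)/2>0$ for small $r$. ∎

These lemmas lead to our main result.

THEOREM 3. *Let $P$ be a Dirichlet process on $\mathbb R$ whose parameter $\alpha$ has infinite support and satisfies (1).*

(a) *If $\alpha_0\neq0$, then (3) and (4) have exactly one solution. For each $z\in\mathbb C\setminus S$ we have $0<U(z)<\infty$ and*

$$\frac1n\log K_n(z)\to U(z)\quad\text{a.s.} \tag{20}$$

*The empirical distribution of the zeros of $p_n$ a.s. converges weakly to $U\alpha_0$.*

(b) *If $\alpha_0=0$, then $n^{-1}\log K_n(z)\to\infty$ a.s. for each $z\in\mathbb C\setminus S$.*

*Proof.* (a) By Lemmas 2–4, every subsequential limit $(c,\nu)$ gives a solution. By Lemma 5 all these limits coincide. This proves everything except (20) at real points.

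After a translation we may take the point to be $0\notin S$. Since $U_n(0)\leqslant U_n(i\eta)$ for every $\eta>0$, we have $\limsup U_n(0)\leqslant U(0)$. For the lower bound we construct a test polynomial.

Fix $\epsilon\in(0,1)$. Choose a constant $C$ such that a.s., for large $n$ and all real $t$,

$$K_n(i)(1+t^2)^{2n}\leqslant e^{Cn\ell(t)/2}. \tag{21}$$

Put $A=\{|t|<2\delta\}\cup\{|t|>R\}$. By (1) and the finiteness of $V(0)$, we can choose first $R\geqslant2$ and then $\delta\leqslant1$ so that

$$C\int_A\ell(t)\big[1+\log(1+R/|t|)\big]\,\alpha(dt)<\epsilon.$$

Let $r(t)=\prod(1-t/X_j)$, over those $j$ with $X_j\in A$ and $T_j\leqslant Cn\ell(X_j)$. By (7), a.s. for large $n$ the degree of $r$ is at most $\epsilon n$ and $\prod(1+R/|X_j|)\leqslant e^{\epsilon n}$. Hence $r^2\leqslant e^{2\epsilon n}$ on $[-R,R]$, and $r(t)^2\leqslant e^{2\epsilon n}(1+t^2)^n$ on $\mathbb R$.

Choose $k<n$ with $|p_k(i\epsilon\delta)|^2\geqslant K_n(i\epsilon\delta)/n$. Obtain $q$ from $p_k$ by replacing each factor $t-\xi$ having $|\xi|<\delta$ by the constant $\delta$. Then $|q|\leqslant|p_k|$ off $A$, and (10) gives $q(t)^2\leqslant K_n(i)(1+t^2)^n$ on $\mathbb R$. Also $|i\epsilon\delta-\xi|^2\leqslant(1+\epsilon^2)\max(\delta,|\xi|)^2$, so for large $n$

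$$q(0)^2\geqslant n^{-1}e^{-\epsilon^2n}K_n(i\epsilon\delta)\geqslant e^{n(U(0)-\epsilon)}.$$

An atom $X_j\in A$ either is a zero of $r$ or has $T_j>Cn\ell(X_j)$. Therefore (21) gives

$$\int q^2r^2\,dP\leqslant e^{2\epsilon n}\Big(1+\sum_jw_je^{T_j/2}\Big).$$

The sum is finite and $r(0)=1$. By Lemma 1(a), $K_{n+\lceil\epsilon n\rceil}(0)\geqslant e^{n(U(0)-4\epsilon)}$ for large $n$. Since $K_n(0)$ is non-decreasing in $n$ and $\epsilon$ is arbitrary, (20) follows.

(b) Let $\omega$ be the arcsine law on $[-1,1]$, whose logarithmic potential is constant there. When $\alpha_0=\epsilon\omega$, the solution of (3) and (4) is

$$\nu=\omega,\qquad U(z)=\epsilon^{-1}+2\log\big|z+\sqrt{z^2-1}\big|\geqslant\epsilon^{-1}. \tag{22}$$

Now suppose that $\alpha_0=0$. The parameter $\alpha+\epsilon\omega$ has the same set $S$ as $\alpha$, and its restriction to $\mathbb R\setminus S$ is $\epsilon\omega$. Its Dirichlet process can be written as $BP+(1-B)P'$, where $B$ is $\mathrm{Beta}(M,\epsilon)$, $P'$ has parameter $\epsilon\omega$, and $B,P,P'$ are independent. By Lemma 1(a), $K_n$ is at least $B$ times the corresponding function for this process. Part (a) and (22) give $\liminf U_n(z)\geqslant1/\epsilon$ a.s. ∎

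An exceptional set is needed in (20). At an atom $x$ of $\alpha$ we have $K_n(x)\leqslant1/P\{x\}$ for all $n$.

## 4. *Several functionals*

Petersen [16] showed that a measure on $\mathbb R^d$ with finite moments is determinate if its coordinate marginals are. Let $P$ be a Dirichlet process on a general space, and let each of $\int|g_1|\,dP,\ldots,\int|g_d|\,dP$ be a.s. finite. By Theorem 1, the mixed moments a.s. determine the joint distribution of $g_1,\ldots,g_d$ under $P$.

The growth of $K_n$, however, changes with the dimension. On $\mathbb R^d$ we define $K_n(z)$ as the maximum of $q(z)^2/\int q^2dP$ over non-zero real polynomials of total degree less than $n$. No measure sharing the moments of $P$ up to order $2n-2$ can put more mass than $1/K_n(z)$ at $z$.

THEOREM 4. *Let $d\geqslant2$, and let $\alpha$ be an absolutely continuous measure on $\mathbb R^d$, of total mass $M$, satisfying (1). Then a.s., for Lebesgue-almost every $z\in\mathbb R^d$,*

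$$n^{-d}\log K_n(z)\to\frac1{d!\,M}.$$

*Proof.* The polynomials of degree less than $n$ form a space of dimension $D\sim n^d/d!$. For such a polynomial $q$, the inequality of Brudnyi and Ganzburg [4] states that

$$\sup_B|q|\leqslant(4d|B|/|A|)^n\sup_A|q|$$

whenever $A$ is a measurable subset of a convex body $B$. Let $\|q\|$ be the supremum of $|q|$ on the unit ball, and fix $\epsilon\in(0,1/3)$. For $\|q\|=1$ and $R\geqslant1$ we obtain

$$q(x)^2\leqslant e^{Cn\ell(x)},\qquad\big|\{|x|\leqslant R:|q(x)|\leqslant e^{-\epsilon D}\}\big|\leqslant C_Re^{-\epsilon D/n}. \tag{23}$$

Since $d\geqslant2$, the series $\sum_nDe^{-\epsilon D/n}$ converges.

By (7), only $O(n)$ indices satisfy $\epsilon T_j\leqslant Cn\ell(X_j)$. For large $n$ we can therefore find $q_n$, with $\|q_n\|=1$, vanishing at these $X_j$ and at every $X_j$ with $j\leqslant(1-\epsilon)D$. By (23) and (6), for large $n$,

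$$\int q_n^2\,dP\leqslant\sum_{j>(1-\epsilon)D}w_je^{\epsilon T_j}\leqslant e^{-(1-3\epsilon)D/M}.$$

By (23) and the Borel–Cantelli lemma for Lebesgue measure, almost every $z$ has $|q_n(z)|>e^{-\epsilon D}$ for large $n$. For such $z$,

$$\liminf D^{-1}\log K_n(z)\geqslant(1-3\epsilon)/M-2\epsilon.$$

For the upper bound, choose a bounded set $F$ with $Q(F)>1-\epsilon$ on which the density of $Q$ is bounded. Let $X_1',X_2',\ldots$ be the successive $X_j$ lying in $F$. For $k\leqslant D$ choose a polynomial $r_k$ of degree less than $n$, with $\|r_k\|=1$, which vanishes at the points $X_j'$ with $j\leqslant D$, $j\neq k$, and is a measurable function of those points. It is independent of $X_k'$. By (23) and the Borel–Cantelli lemma, a.s. $\min_k|r_k(X_k')|>e^{-\epsilon D}$ for large $n$.

The polynomials $r_k/r_k(X_k')$ then form a Lagrange basis, so every $q$ of degree less than $n$ satisfies

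$$|q(z)|\leqslant De^{\epsilon D+Cn\ell(z)}\max_{k\leqslant D}|q(X_k')|.$$

For large $n$ these nodes are among the $X_j$ with $j\leqslant D/(1-\epsilon)$. Since $q(X_j)^2\leqslant w_j^{-1}\int q^2dP$, we obtain from (6)

$$\limsup D^{-1}\log K_n(z)\leqslant2\epsilon+\frac1{(1-\epsilon)M}.$$

Let $\epsilon\to0$ along a sequence. ∎

## 5. *Normal mixtures*

Suppose that we observe an i.i.d. sample $Z_1,\ldots,Z_m$ from $G*N(0,1)$, and write $\mathbb P_G$ for its law. General results on recovering $G$ give logarithmic rates. See Nguyen [15] for Dirichlet process mixtures and Wu and Yang [22] for minimax rates, both in Wasserstein distances. We use the moment-comparison method of [22], with Theorem 3, to see what happens when $G$ is a realization of the prior.

Let $\mathcal G$ be the set of probability measures on $[-3b,3b]$, and fix $x$. Call a sequence of intervals $I_m=I_m(Z_1,\ldots,Z_m)$ honest if

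$$\inf_{G\in\mathcal G}\mathbb P_G\big(G(-\infty,x]\in I_m\big)\to1.$$

Put $a_m=\log m/(2\log\log m)$.

THEOREM 5. *Suppose that $\alpha$ is supported in $[-b,b]$, that $\alpha_0\neq0$, and that $x\in[-b,b]\setminus S$.*

(a) *There is an honest sequence, depending only on $b$ and $x$, such that for almost every $P$ and every $\epsilon>0$,*

$$\mathbb P_P\big(|I_m|\leqslant e^{-(U(x)-\epsilon)a_m}\big)\to1.$$

(b) *For almost every $P$, every honest sequence and every $\epsilon>0$,*

$$\mathbb P_P\big(|I_m|\geqslant e^{-(U(x)+\epsilon)a_m}\big)\to1.$$

(c) *Let $P$ be drawn from the prior, the sample from $\mathbb P_P$, and $P^*$ from the posterior. For every $\epsilon>0$, with probability tending to one,*

$$\big|P^*(-\infty,x]-P(-\infty,x]\big|\leqslant e^{-(U(x)-\epsilon)a_m}.$$

*Proof.* (a) Put $\epsilon_m=(\log\log m)^{-1/2}$, $n=\lfloor(1-\epsilon_m)a_m\rfloor$ and $\eta=m^{-\epsilon_m/4}$. Then $(2n)!\leqslant m^{1-\epsilon_m}$ for large $m$, and $\eta e^{Cn}\to0$ for every $C$.

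Let $H_k$ be the monic Hermite polynomials. If $Z$ is $N(t,1)$, then

$$\mathbb EH_k(Z)=t^k,\qquad\mathbb EH_k(Z)^2=k!\sum_j\binom kj\frac{t^{2j}}{j!}\leqslant k!\,2^ke^{t^2}.$$

Let $\mathcal C_m$ consist of those $G\in\mathcal G$ whose $k$th moment is within $\eta$ of $m^{-1}\sum_jH_k(Z_j)$ for all $k\leqslant2n$. By Chebyshev's inequality, $\mathbb P_G(G\notin\mathcal C_m)\leqslant e^{O(n)}\eta^2$ uniformly on $\mathcal G$. Hence

$$I_m=\Big[\inf_{G\in\mathcal C_m}G(-\infty,x),\ \sup_{G\in\mathcal C_m}G(-\infty,x]\Big],$$

taken to be empty if $\mathcal C_m$ is, defines an honest sequence.

Take $\psi^\pm$ from Lemma 1(c) for $P$. The polynomials $\psi^+$ and $1-\psi^-$ are non-negative on $\mathbb R$ and have $P$-integrals at most 2. Each is therefore of the form $q(z)\overline{q(\bar z)}$ with $\deg q<n$, and is bounded in modulus by $2K_n(z)$. By (9), Theorem 3 and Cauchy's estimates on $|z|=1$, their coefficients are $e^{O(n)}$. So, on the event $P\in\mathcal C_m$,

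$$|I_m|\leqslant1/K_n(x)+e^{O(n)}\eta.$$

The result follows from (20).

(b) Fix $\gamma>0$, and put $n=\lceil(1+\gamma)a_m\rceil$ and $\lambda=1/(2K_{n+1}(x))$. Define $\Lambda(q)=\int q\,dP-\lambda q(x)$. For real $q$ of degree at most $n$,

$$\Lambda(q^2)\geqslant\tfrac12\int q^2dP,\qquad|\Lambda(tq^2)|\leqslant\tfrac32b\int q^2dP\leqslant3b\,\Lambda(q^2).$$

The $n$-point Gauss quadrature rule for $\Lambda$ thus has positive weights and nodes in $[-3b,3b]$. Adding $\lambda\delta_x$ to it gives $G_1\in\mathcal G$ with the same moments as $P$ up to order $2n-1$. Let $G_2\in\mathcal G$ be obtained by moving this mass $\lambda$ from $x$ to $x+b/m^2$.

To compare the mixture densities $f_{G_1}$ and $f_P$, translate so that $P$ has mean zero. Both measures then lie in $[-4b,4b]$. If $\varphi$ is the standard normal density, Jensen's inequality gives $f_P\geqslant e^{-b^2/2}\varphi$. The Hermite expansion of $(f_{G_1}-f_P)/\varphi$ gives

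$$\int\frac{(f_{G_1}-f_P)^2}{f_P}\leqslant4e^{b^2/2}\sum_{k\geqslant2n}\frac{(4b)^{2k}}{k!}=m^{-1-\gamma+o(1)}.$$

So the total variation distance between $\mathbb P_{G_1}$ and $\mathbb P_P$ tends to zero. That between $\mathbb P_{G_1}$ and $\mathbb P_{G_2}$ is $O(1/m)$. With $\mathbb P_P$-probability tending to one, an honest interval therefore contains both $G_1(-\infty,x]$ and $G_2(-\infty,x]$. By (20) these differ by

$$\lambda=\exp\{-(1+\gamma+o(1))U(x)a_m\},$$

and $\gamma$ is arbitrary.

(c) The joint law of $P^*$ and the sample is that of $P$ and the sample. Hence, with probability tending to one, the interval constructed in (a) contains both $P(-\infty,x]$ and $P^*(-\infty,x]$. Integrating (a) over the prior bounds its length. ∎

These lengths are smaller than every negative power of $\log m$ and larger than every negative power of $m$. Part (c) is an upper bound only, and we have not proved a matching lower bound for the posterior.
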